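# The Critical Basin Radius of Dense Associative Memory for Gaussian Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Tankala and Balasubramanian showed that the Bures–Wasserstein dense associative memory stores $e^{\Omega(d)}$ Gaussian distributions on $\mathbb R^d$ with basins of constant radius. We determine how far the basins can be enlarged. There is an explicit constant $\Delta$, given by an elliptic integral in the spectral bounds, at which the memory changes phase. With basins of radius $\frac12\sqrt{\delta d}$, the optimal log-capacity has order $d^2$ for $\delta<\Delta$, order $d\log d$ at $\delta=\Delta$, and order $d$ just above $\Delta$. The same constant governs the temperature: with the original basins, the optimal log-capacity is $(\Delta+o(1))\beta d$ for $1\ll\beta\ll d$. The upper bounds cover arbitrary patterns and assume no separation condition. They rest on a geometric fact: every superexponentially large family of covariances contains a pair that is asymptotically no farther apart than two randomly rotated matrices with extremal spectrum.

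## 1 Introduction

Dense associative memories store patterns as attractors of a strongly nonlinear energy (Krotov and Hopfield, 2016). With a log-sum-exp energy they hold exponentially many vectors (Ramsauer et al., 2021). Tankala and Balasubramanian (2025), cited below as [TB], built such a memory for Gaussian distributions under the 2-Wasserstein distance, called BW-DAM. For covariances with spectrum in $[\lambda_{\min},\lambda_{\max}]$, they store about $e^{\alpha d}$ random patterns, where $\alpha<1/16$, with basins of radius $\sqrt{\lambda_{\min}}$.

Their proof separates patterns through the means. The covariances offer about $d^2/2$ further coordinates and range over a set of diameter $\Theta(\sqrt d)$. Both the number of patterns and the size of the basins should therefore improve, which raises the following question.

> *How large can the basins be in a Gaussian memory that holds superexponentially many patterns?*

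Flat geometry suggests the wrong answer. In the metric $\|A^{1/2}-B^{1/2}\|_F$, packings of $e^{\Omega(d^2)}$ covariances exist all the way up to the Plotkin distance, beyond which only boundedly many points fit. The Bures metric has the same Plotkin distance, but we show that its $e^{\Omega(d^2)}$ phase ends strictly earlier.

Our **contributions** are as follows.

1. **The critical radius.** We find the exact radius at which the log-capacity falls from order $d^2$ to order $d$ (Theorem 1).
2. **The shape of the transition.** At distance $\varepsilon$ below the threshold, the log-capacity is $\varepsilon^2d^2$ up to logarithms of $\varepsilon$. At distance $\varepsilon$ above it, the order is $d\log(1/\varepsilon)$ (Theorem 2).
3. **The capacity at a given temperature.** For the basin radius of [TB], we find the leading constant of the optimal log-capacity throughout $1\ll\beta\ll d$ (Theorem 3).
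4. **A positive definite substitute for the Gibbs kernel.** We compare $e^{-td_B^2}$ with a product of determinants, which makes the methods of coding theory available for the Bures metric (Lemma 2).

**Notation and definitions.** Write $a=\lambda_{\min}$ and $b=\lambda_{\max}$. Fix $0<a<b<\sigma$, put $R=\sqrt{\sigma d}$, and let
$$
\mathcal K=\{A:\ aI\preceq A\preceq bI\},\qquad 
\mathcal S=\{\mathcal N(\mu,\Sigma):\ \Sigma\in\mathcal K,\ \|\mu\|^2+\operatorname{tr}\Sigma=R^2\}.
$$
The patterns of [TB] lie in $\mathcal S$ with $\sigma=2b(2+\log(b/a))$. Positive constants $c,C$ depend only on $a,b,\sigma$, and $d$ is always sufficiently large.

The squared Wasserstein distance between $\mathcal N(\mu,A)$ and $\mathcal N(\mu',B)$ is $\|\mu-\mu'\|^2+d_B^2(A,B)$, where (Bhatia et al., 2019)
$$
d_B^2(A,B)=\operatorname{tr}A+\operatorname{tr}B-2\operatorname{tr}(A^{1/2}BA^{1/2})^{1/2}=\min_{Q\in O(d)}\|A^{1/2}-B^{1/2}Q\|_F^2 .
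$$
For $A,B\succeq a'I$ with $a'>0$, this gives the standard comparisons
$$
d_B\le\|A^{1/2}-B^{1/2}\|_F\le\frac{\|A-B\|_F}{2\sqrt{a'}},\qquad 
\|A-B\|_F\le\big(2\|A\|_{\rm op}^{1/2}+d_B\big)d_B. \tag{1}
$$

A *$\delta$-code* in $\mathcal K$ or $\mathcal S$ is a subset whose pairwise squared distances are at least $\delta d$. A kernel is *positive definite* if all its Gram matrices are positive semidefinite. Sums, pointwise products and limits of such kernels are positive definite. We write $e_j(M)$ for the coefficient of $x^j$ in $\det(I+xM)$.

## 2 The Energy Functional and the Critical Constant

For patterns $X_j=\mathcal N(\mu_j,\Sigma_j)$, the energy and weights of BW-DAM are
$$
E(\xi)=-\frac1\beta\log\sum_je^{-\beta W_2^2(\xi,X_j)},\qquad 
w_j(\xi)=\frac{e^{-\beta W_2^2(\xi,X_j)}}{\sum_ke^{-\beta W_2^2(\xi,X_k)}} .
$$
As in Algorithm 1 of [TB], a query is a nondegenerate Gaussian $\xi=\mathcal N(m,\Omega)$. Its optimal map to $X_j$ is $T_j(x)=\mu_j+M_j(x-m)$, where $M_j=\Sigma_j^{1/2}(\Sigma_j^{1/2}\Omega\Sigma_j^{1/2})^{-1/2}\Sigma_j^{1/2}$. Retrieval iterates
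$$
\Phi(\xi)=\Big(\sum_jw_j(\xi)T_j\Big)_\#\xi .
$$

Let $D_\varphi$ be the $2\times2$ matrix $\operatorname{diag}(a,b)$ rotated through the angle $\varphi$. A direct computation gives
$$
d_B^2(D_0,D_\varphi)=2(a+b)-2\sqrt{(a+b)^2\cos^2\varphi+4ab\sin^2\varphi}. \tag{2}
$$
The critical constant is half the average of (2):
$$
\boxed{\ \Delta=a+b-\frac2\pi\int_0^{\pi/2}\sqrt{(a+b)^2\cos^2\varphi+4ab\sin^2\varphi}\;d\varphi\ } \tag{3}
$$
It is the normalized squared Bures distance between two freely independent elements with spectral law uniform on $\{a,b\}$. The proofs do not use this interpretation. Strict concavity of the square root gives
$$
0<\Delta<\Delta_{\rm flat}:=\tfrac12(\sqrt b-\sqrt a)^2 .
$$
As $b/a\to\infty$, we have $\Delta/b\to1-2/\pi\approx0.363$, while $\Delta_{\rm flat}/b\to1/2$.

The constant enters through the following inequality, proved in Lemma 2. For all $A_1,\dots,A_n\in\mathcal K$ and $t>0$,
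$$
\frac1{n^2}\sum_{i,j}e^{-t\,d_B^2(A_i,A_j)}\ \ge\ \exp\big(-t\Delta d-2de^{-4at}\big). \tag{4}
$$
The kernel on the left is not positive definite in general. Indeed, (2) gives $d_B^2(D_0,D_{\pi/2})>2d_B^2(D_0,D_{\pi/4})$. For small $t$, alternating signs on $D_0,D_{\pi/4},D_{\pi/2},D_{3\pi/4}$ therefore make its quadratic form negative.

## 3 DAM in Bures–Wasserstein Space: Limits of Storage

### 3.1 Storage Capacity and Basin Radius

We use the notion of storage of [TB, Definition 1], with Gaussian queries.

**Definition 1.** Let $\mathcal B_i$ be the set of queries $\xi$ with $W_2(\xi,X_i)<r$. The patterns are *stored with radius $r$* if the sets $\mathcal B_i$ are disjoint and each contains a unique fixed point of $\Phi$, to which all its queries converge. Let $\mathsf N(r,\beta)$ be the largest number of patterns of $\mathcal S$ that can be stored in this way, and let $\mathsf N(r)=\sup_{\beta>0}\mathsf N(r,\beta)$.

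Put $r_\delta=\frac12\sqrt{\delta d}$.

**Theorem 1 (Critical radius).** For fixed $\delta>0$, as $d\to\infty$,
$$
\log\mathsf N(r_\delta)=
\begin{cases}
\Theta(d^2), & \delta<\Delta,\\
\Theta(d\log d), & \delta=\Delta,\\
\Theta(d), & \Delta<\delta<2(\sigma-a),\\
O(1), & \delta>2(\sigma-a).
\end{cases}
$$
The implied constants may depend on $\delta$.

**Theorem 2 (Near the critical radius).** There is $\varepsilon_0>0$ such that, for $0<\varepsilon\le\varepsilon_0$ and $d\ge d_0(\varepsilon)$,
$$
c\,\varepsilon^2d^2\le\log\mathsf N(r_{\Delta-\varepsilon})\le C\varepsilon^2\log^2(1/\varepsilon)\,d^2,
$$
$$
c\,d\log(1/\varepsilon)\le\log\mathsf N(r_{\Delta+\varepsilon})\le C\,d\log(1/\varepsilon).
$$

**Remark 1.** For suitably chosen patterns, the radius in [TB] can thus grow from a constant to order $\sqrt d$ while the log-capacity grows from order $d$ to order $d^2$. The upper bounds in Theorems 1 and 2 use only the disjointness of the basins. No other energy or retrieval rule can move the threshold upward.

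**Remark 2.** The transition is caused by the Bures geometry. Diagonal matrices with entries in $\{a,b\}$ give exponentially large $\delta$-codes in $\mathcal K$ for every $\delta<\Delta_{\rm flat}$. The obstruction at $\Delta$ therefore appears only in exponentially large families. In the flat metric $\|A^{1/2}-B^{1/2}\|_F$ it is absent, since random rotations give $e^{\Omega(d^2)}$ points for every $\delta<\Delta_{\rm flat}$.

### 3.2 Storage Capacity and Temperature

We now return to the radius used in [TB].

**Theorem 3 (Capacity at a given temperature).** For all $\beta\ge1$,
$$
\Big|\log\mathsf N(\sqrt{\lambda_{\min}},\beta)-\Delta\beta d-\frac d2\log\beta\Big|\le C\big(d+\beta d^{3/4}+\beta^2\big).
$$
The upper bound holds without the term $\beta^2$. In particular, if $\beta\to\infty$ and $\beta=o(d)$, then
$$
\log\mathsf N(\sqrt{\lambda_{\min}},\beta)=(\Delta+o(1))\,\beta d .
$$

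**Remark 3.** Definition 1 does not force a pattern to have weight close to one at its own fixed point, because the pulls of its neighbours may cancel. Theorem 3 covers such configurations too (see Lemma 7). The term $\Delta\beta d$ comes from the covariances, and the term $\frac d2\log\beta$ comes from the means.

## 4 Conclusion

The constant (3) determines both the largest basins compatible with superexponential storage and the capacity gained per unit of inverse temperature. In both problems the optimum is attained asymptotically by covariances with Haar eigenvectors and half of their eigenvalues at each end of the allowed interval. We leave open the factor $\log^2(1/\varepsilon)$ in Theorem 2 and the exact coefficient of $d$ at fixed $\beta$ in Theorem 3.

## A Appendix

### A.1 Related Work

Hu et al. (2024) relate the capacity of vector memories to spherical codes under a separation condition. Lucibello and Mézard (2024) compute thresholds for random vectors, including the growth $\frac d2\log\beta$ that reappears in Theorem 3. Among the successors of [TB], Mustafi and Mukherjee (2026) prove exponential capacity for point clouds, and Balasubramanian and Shi (2026) study compactly supported kernels on manifolds. We know of no earlier determination of the transition in Theorem 1, even as a packing problem.

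Rotated matrices with two eigenvalues are a standard source of large packings of quantum states (Haah et al., 2017). Puchała et al. (2016) compute Bures distances between random states by free probability. Bodmann and King (2018) give Rankin bounds for states in the flat Hilbert–Schmidt metric. The failure of positivity for fidelity matrices and for geodesic Gaussian kernels is studied by Fannes et al. (2011) and Feragen et al. (2015).

Several ingredients below are borrowed. Positivity of determinants through the Cauchy–Binet formula is classical; see Wolf and Shashua (2003). Lemma 3(ii) adapts the moment and rank arguments of Sidelnikov (1974), Welch (1974) and Alon (2009). Lemma 6 follows the containment and contraction scheme of [TB]. Lemma 7 uses the strong convexity found by Bhatia et al. (2018) and the usual link between Fano's inequality and local packing numbers (Yang and Barron, 1999).

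### A.2 Preliminary Results

For $s>0$ and $A,B\in\mathcal K$, define
$$
k_s(A,B)=\frac{\det(s^2I+AB)}{\sqrt{\det(s^2I+A^2)\det(s^2I+B^2)}}>0 .
$$
Given $t>0$, put $s_l=(2l-1)\pi/(4t)$ for $l\ge1$.

**Lemma 1.** In every dimension, for $A,B\in\mathcal K$,
$$
\int_0^\infty\log k_s(A,B)\,ds=-\frac\pi2d_B^2(A,B),\qquad 
\Big|\sum_{l\ge1}\log k_{s_l}(A,B)+t\,d_B^2(A,B)\Big|\le de^{-4at}.
$$

*Proof.* For $x\ge a$,
$$
\int_0^\infty\log(1+x^2/s^2)\,ds=\pi x,\qquad 
\sum_l\log(1+x^2/s_l^2)=\log\cosh(2tx)=2tx-\log2+\rho(x),
$$
where $0\le\rho(x)\le e^{-4at}$. Apply these identities to the eigenvalues of $A$, of $B$ and of $(A^{1/2}BA^{1/2})^{1/2}$, all of which lie in $[a,b]$. The terms $\log 2$ cancel. ∎

We next center the spectral interval. Let
$$
\gamma_s=\tfrac12\big(\arctan\tfrac bs+\arctan\tfrac as\big),\qquad 
\omega_s=\arctan\tfrac bs-\arctan\tfrac as,
$$
and set $y_s=s\tan\gamma_s\in(a,b)$ and $z_s=\tan(\omega_s/2)$. The function
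$$
Z_s(x)=\tan\big(\arctan\tfrac xs-\gamma_s\big)=\frac{s(x-y_s)}{s^2+y_sx}
$$
maps $[a,b]$ increasingly onto $[-z_s,z_s]$. Since $\tan\omega_s=(b-a)s/(s^2+ab)$,
$$
\sup_s z_s<1\qquad\text{and}\qquad z_s\le(b-a)/s. \tag{5}
$$

We apply $Z_s$ to matrices by functional calculus. Expanding the left side shows that
$$
(s^2I+y_sA)\big(I+Z_s(A)Z_s(B)\big)(s^2I+y_sB)=(s^2+y_s^2)(s^2I+AB).
$$
Taking determinants for the pairs $(A,B)$, $(A,A)$ and $(B,B)$ gives
$$
k_s(A,B)=\frac{\det(I+Z_s(A)Z_s(B))}{\sqrt{\det(I+Z_s(A)^2)\det(I+Z_s(B)^2)}}. \tag{6}
$$

For $(A,B)=(D_0,D_\varphi)$, the matrix $Z_s(A)Z_s(B)$ is $z_s^2$ times a rotation through $\pm2\varphi$. The numerator in (6) is then $|1+z_s^2e^{2i\varphi}|^2$, whose logarithm has mean zero over $\varphi\in[0,\pi/2]$. Hence $\log k_s(D_0,D_\varphi)$ has mean $-2\log(1+z_s^2)$. Averaging Lemma 1 in dimension two yields
$$
\frac2\pi\int_0^\infty\log(1+z_s^2)\,ds=\Delta,\qquad 
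\sum_l\log(1+z_{s_l}^2)\le t\Delta+e^{-4at}. \tag{7}
$$

**Lemma 2 (Determinantal kernel).** The kernel $H_t(A,B)=\prod_{l\ge1}\det\big(I+Z_{s_l}(A)Z_{s_l}(B)\big)$ on $\mathcal K$ satisfies
$$
0<H_t(A,B)\le\exp\big(t\Delta d-t\,d_B^2(A,B)+2de^{-4at}\big). \tag{8}
$$
For every finite set $J$ and every $j\ge0$, the kernels
$$
G(A,B)=\prod_{l\in J}e_j\big(Z_{s_l}(A)Z_{s_l}(B)\big)\qquad\text{and}\qquad H_t-G
$$
are positive definite. In particular, $H_t-1$ is positive definite, and (4) holds.

*Proof.* The denominator in (6) is at most $(1+z_s^2)^d$. So (8) follows from Lemma 1 and (7).

For symmetric $Z,Z'$, the Cauchy–Binet formula gives
$$
e_j(ZZ')=\sum_{|S|=|T|=j}\det Z_{S,T}\,\det Z'_{S,T},
$$
which is a positive definite kernel. Expand each factor of $H_t$ as $\sum_je_j$. The resulting series converges absolutely, because $|e_j(Z_s(A)Z_s(B))|\le\binom djz_s^{2j}$. Every term is positive definite, and $G$ is one of the terms.

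Taking $G=1$ gives $\sum_{i,j}H_t(A_i,A_j)\ge n^2$. Together with (8), this proves (4). ∎

**Lemma 3 (Codes in the Bures metric).** There is $\varepsilon_1>0$ such that, whenever $1/d\le\varepsilon\le\varepsilon_1$:

(i) a $(\Delta+\varepsilon)$-code in $\mathcal K$ has log-size at most $Cd\log(1/\varepsilon)$;

(ii) a $(\Delta-\varepsilon)$-code in $\mathcal K$ has log-size at most $Cd\log(1/\varepsilon)+C\varepsilon^2d^2\log^2(1/\varepsilon)$.

*Proof.* Take $t=\log(1/\varepsilon)/(4a)$, so that $e^{-4at}=\varepsilon$. Choose $\varepsilon_1$ so small that $t\ge3$ and $\varepsilon\le\Delta/2$. By (8), $H=H_t$ is everywhere at most $h:=e^{(t\Delta+2)d}$.

(i) Between distinct codewords, $H\le e^{-(t-2)\varepsilon d}\le1/2$. A code of size $n$ thus satisfies $n^2\le\sum_{A,B}H(A,B)\le nh+n^2/2$. Hence $n\le2h$.

(ii) Let $J=\{l:s_l\in[1,1+\pi]\}$ and $q=|J|$, so that $t\le q\le3t$. Put $j=\lceil2\varepsilon d\rceil\le3\varepsilon d$, and let $G$ be the corresponding kernel from Lemma 2. We estimate the even moments of $G$ on the code from both sides.

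*The diagonal.* For each $l\in J$, the triangle inequality shows that at most one codeword has $d_B^2(A,y_{s_l}I)<\Delta d/8$. Delete these codewords, at most $q$ in all. Let $n$ be the number remaining, which we may assume is positive.

For $s\in[1,1+\pi]$ and $x\in[a,b]$ we have $|Z_s(x)|\ge c|x-y_s|$. By (1), there is therefore a constant $c_1\in(0,1)$ with $\operatorname{tr}Z_{s_l}(A)^2\ge2c_1d$ for all remaining $A$ and all $l\in J$. The eigenvalues of $Z_{s_l}(A)^2$ lie in $[0,1]$, so at least $c_1d$ of them are at least $c_1$. For small $\varepsilon_1$ we have $j\le c_1d$. The bounds $(k/j)^j\le\binom kj\le(ek/j)^j$ now give
$$
(c_1^2d/j)^{jq}\le G(A,A)\le g:=(ed/j)^{jq}. \tag{9}
$$

*Upper bound on the moments.* Let $S_p=n^{-2}\sum_{A,B}G(A,B)^{2p}$, with $S_0=1$. Between distinct codewords, (8) gives
$$
0<H\le e^{(t+2)\varepsilon d}\le\lambda:=e^{jq}\le g .
$$
The kernel $(H-G)(H+G)G^{2p}$ is positive definite, so its entries have a nonnegative sum. Thus
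$$
S_{p+1}\le n^{-2}\sum_{A,B}H^2G^{2p}\le\lambda^2S_p+h^2g^{2p}/n .
$$
By induction,
$$
S_p\le\lambda^{2p}+p\,h^2g^{2p}/n. \tag{10}
$$

*Lower bound on the moments.* Suppose that $1\le jp\le d^2$. For fixed $B$, the quantity $e_j(Z_{s_l}(A)Z_{s_l}(B))^p$ is a polynomial of degree $jp$ in the $d^2$ entries of $Z_{s_l}(A)$. The matrix of its values therefore has rank at most
$$
\binom{d^2+jp}{jp}\le\Big(\frac{2ed^2}{jp}\Big)^{jp}.
$$
Rank is submultiplicative under entrywise products. So $M=(G(A,B)^p)_{A,B}$ has rank at most $(2ed^2/(jp))^{jpq}$. From $\|M\|_F^2\ge(\operatorname{tr}M)^2/\operatorname{rank}M$ and (9),
$$
S_p\ge\Big(\frac{c_1^4\,p}{2ej}\Big)^{jpq}.
$$

Choose $p=Lj$ with $L=\lceil2e^4/c_1^4\rceil$. The condition $jp\le d^2$ holds if $\varepsilon_1$ is small. Then $S_p\ge\lambda^{3p}\ge\lambda^{2p}+1$, and (10) gives $n\le p\,h^2g^{2p}$. That is,
$$
\log n\le\log(Lj)+2(t\Delta+2)d+2Lj^2q\log(ed/j).
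$$
Substituting the values of $t,j,q$ and restoring the deleted codewords proves (ii). ∎

We now show that $\Delta$ is attained. Let $D$ be diagonal with $\lfloor d/2\rfloor$ entries equal to $a$ and the others equal to $b$. Equip $\mathcal O=\{QDQ^\top:Q\in O(d)\}$ with its invariant probability measure.

**Lemma 4 (Random rotations).** For fixed $A\in\mathcal O$, uniform $B\in\mathcal O$ and $t>0$,
$$
\mathbb E\,e^{-t\,d_B^2(A,B)}\le\exp\big(-t\Delta d+C(1+t^2)\big). \tag{11}
$$
For $0<\varepsilon<\Delta$, the set $\mathcal O$ contains a $(\Delta-\varepsilon)$-code of size at least $e^{c\varepsilon^2d^2-C}$.

*Proof.* By invariance we may take $A=D$ and $B=QDQ^\top$ with $Q$ Haar distributed. Then $Z_s(A)=z_sU$ and $Z_s(B)=z_sV$, where $U$ is a diagonal sign matrix and $V=QUQ^\top$. By Lemma 1, (6) and (7),
$$
d_B^2(A,B)=\Delta d-\frac2\pi\int_0^\infty\log\det(I+z_s^2UV)\,ds .
$$

Marcus et al. (2015, Theorem 2.1) prove that $\mathbb E\,e_k(MQM'Q^\top)=e_k(M)e_k(M')/\binom dk$ for symmetric $M,M'$. With $n=\lfloor d/2\rfloor$, we have $\det(I+xU)=(1-x^2)^n(1+x)^{d-2n}$. Each nonzero $e_k(U)$ thus has modulus $\binom ni$ with $i=\lfloor k/2\rfloor$, and for these $k$ we have $\binom ni^2\le\binom{2n}{2i}\le\binom dk$. Hence
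$$
\mathbb E\det(I+z_s^2UV)\le(1-z_s^2)^{-1}.
$$
Jensen's inequality and (5) give $\mathbb E\,d_B^2(A,B)\ge\Delta d-C$.

Since $D$ commutes with a reflection, we may take $Q$ to be Haar on $SO(d)$. Every function $F$ on $SO(d)$ that is $L$-Lipschitz in the Frobenius norm satisfies $\mathbb E e^{t(F-\mathbb EF)}\le e^{CL^2t^2/d}$ for all real $t$ (Meckes, 2019, Chapter 5). In terms of the nuclear norm,
$$
d_B^2(D,QDQ^\top)=2\operatorname{tr}D-2\|D^{1/2}QD^{1/2}\|_* ,
$$
which is $2b\sqrt d$-Lipschitz in $Q$. This proves (11).

By Chernoff's bound, each ball $\{B:d_B^2(A,B)<(\Delta-\varepsilon)d\}$ has measure at most $e^{C-c\varepsilon^2d^2}$. The balls centered on a maximal code cover $\mathcal O$, which gives the stated size. ∎

**Lemma 5 (The means).**

(i) For $\eta>0$, the set $\mathcal S$ splits into at most $(1+4\sqrt{\sigma/\eta})^d$ cells within which $\|\mu-\mu'\|^2\le\eta d$.

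(ii) For $0<\varepsilon<\Delta$, the set $\mathcal S$ contains a $(\Delta+2\varepsilon)$-code of size at least
$$
\min\Big\{e^{c\varepsilon^2d^2-C},\ \Big(\frac{\sigma-b}{3\varepsilon}\Big)^{(d-1)/2}\Big\}.
$$

*Proof.* Part (i) is the volume bound for covering a ball of radius $R$ by balls of radius $\frac12\sqrt{\eta d}$.

For (ii), take covariances in $\mathcal O$. The admissible means form a sphere of radius at least $\sqrt{(\sigma-b)d}$. A maximal $\sqrt{3\varepsilon d}$-separated subset of its equatorial $(d-1)$-dimensional ball has at least $((\sigma-b)/(3\varepsilon))^{(d-1)/2}$ points. Lifting them to a hemisphere does not decrease distances. Pair these means with distinct codewords from Lemma 4. ∎

**Lemma 6 (A sufficient condition for storage).** There is a constant $c_0\in(0,1)$ with the following property. Let $r\ge\sqrt a$, let $X_1,\dots,X_N\in\mathcal S$, and put $W_{ij}=W_2(X_i,X_j)$. If
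$$
\sum_{j\ne i}e^{-\beta W_{ij}(W_{ij}-2r)}\le\zeta:=\frac{c_0}{(1+\beta)d}\qquad\text{for every }i, \tag{12}
$$
then the patterns are stored with radius $r$.

*Proof.* Since $\zeta<1$, we have $W_{ij}>2r$ for $i\neq j$, so the balls are disjoint. For $\xi\in\mathcal B_i$ and $j\ne i$,
$$
W_2^2(\xi,X_j)-W_2^2(\xi,X_i)\ge(W_{ij}-r)^2-r^2 .
$$
Thus $1-w_i(\xi)\le\zeta$. Since $\|T_j\|_{L^2(\xi)}=R$,
$$
W_2(\Phi(\xi),X_i)\le\sum_{j\ne i}w_j\|T_j-T_i\|_{L^2(\xi)}\le2R\zeta\le2c_0\sqrt\sigma. \tag{13}
$$

Use the Euclidean coordinates $(m,\Omega)$, with the Frobenius norm on $\Omega$. By (1), there is a closed Euclidean ball $\mathcal U\subset\mathcal B_i$ of constant radius around $X_i$ on which $\frac a2I\preceq\Omega\preceq2bI$. By (1) and (13), $\Phi(\mathcal B_i)\subset\mathcal U$ if $c_0$ is small.

On $\mathcal U$, write
$$
\Phi-(\mu_i,\Sigma_i)=\sum_{j,k}w_jw_kF_{jk},\qquad F_{jk}=(\mu_j-\mu_i,\ M_j\Omega M_k-\Sigma_i).
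$$
Here $F_{ii}=0$ and $\|F_{jk}\|\le C\sqrt d$. Each $F_{jk}$ is $C$-Lipschitz, since the inverse square root is Frobenius-Lipschitz on matrices with spectrum in a fixed compact subinterval of $(0,\infty)$. Moreover,
$$
\nabla W_2^2(\cdot,X_j)=\big(2(m-\mu_j),\ I-M_j\big), \tag{14}
$$
so $\|\nabla\log w_j\|\le C\beta\sqrt d$.

The pairs $(j,k)\ne(i,i)$ have total weight at most $2\zeta$. Hence $\Phi$ is $C\zeta(1+\beta d)$-Lipschitz on $\mathcal U$, and this constant is at most $1/2$ for small $c_0$. Banach's theorem and the inclusion $\Phi(\mathcal B_i)\subset\mathcal U$ finish the proof. ∎

**Lemma 7 (A necessary condition for storage).** Suppose that $X_1,\dots,X_N\in\mathcal S$ are stored with radius $r=\sqrt a$ at some $\beta\ge1$. Then, for every $i$,
$$
\sum_je^{-\beta W_2^2(X_i,X_j)}\le e^{C\beta d^{3/4}} .
$$

*Proof.* Let $Y_i\in\mathcal B_i$ be the fixed points, and write $f_j=W_2^2(\cdot,X_j)$.

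*Step 1: identities at a fixed point.* Let $Y=\mathcal N(m,\Omega)$ be one of the $Y_i$. The matrix $\bar M=\sum_jw_jM_j$ is positive definite and satisfies $\bar M\Omega\bar M=\Omega$. Hence $\bar M=I$ and $\sum_jw_jT_j=\mathrm{Id}$. It follows that
$$
\Omega=\sum_jw_j(\Omega^{1/2}\Sigma_j\Omega^{1/2})^{1/2}.
$$
This lies between $\sqrt a\,\Omega^{1/2}$ and $\sqrt b\,\Omega^{1/2}$, so $\Omega\in\mathcal K$.

For every map $T$, with norms in $L^2(Y)$,
$$
\sum_jw_j(Y)\|T_j-T\|^2=\sum_jw_j(Y)f_j(Y)+\|T-\mathrm{Id}\|^2. \tag{15}
$$
Take $T=0$. Since $\|T_j\|=R$ and $\|\mathrm{Id}\|\ge R-r$, we obtain $\|\mathrm{Id}\|\le R$ and
$$
\sum_jw_j(Y)f_j(Y)\le v:=2Rr. \tag{16}
$$

Next take $T$ to be the optimal map from $Y$ to another fixed point $Y'$. Since $f_j(Y')\le\|T_j-T\|^2$, identity (15) gives
$$
\sum_jw_j(Y)\big(f_j(Y')-f_j(Y)\big)\le W_2^2(Y,Y').
$$
Add the same inequality with $Y$ and $Y'$ exchanged, and multiply by $\beta$. The left side becomes the symmetrized relative entropy of the two weight vectors. Hence
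$$
\mathrm{KL}\big(w(Y)\,\|\,w(Y')\big)\le2\beta W_2^2(Y,Y'). \tag{17}
$$

*Step 2: estimating a fixed point from its weights.* Each $f_j$ is $c$-strongly convex on $\mathbb R^d\times\mathcal K$ in Euclidean coordinates. To see this, let $P=\Sigma_j^{1/2}\Omega\Sigma_j^{1/2}$ have eigenvalues $x_k^2$, where $x_k\in[a,b]$. In its eigenbasis, the second derivative of $-2\operatorname{tr}P^{1/2}$ along $\dot\Omega$ is
$$
\sum_{k,l}\frac{\dot P_{kl}^2}{x_kx_l(x_k+x_l)}\ge\frac{a^2}{2b^3}\|\dot\Omega\|_F^2 .
$$
By (14), $\sum_jw_j(Y)\nabla f_j(Y)=0$. Since $d_B^2(\Omega,\Sigma_j)=\operatorname{tr}[(I-M_j)\Omega(I-M_j)]$, we also have $\|\nabla f_j(Y)\|^2\le Cf_j(Y)$.

Draw $n$ independent indices from $w(Y)$. Let $\hat f$ be the average of the corresponding $f_j$, and let $\hat Y$ minimize $\hat f$ over $\mathbb R^d\times\mathcal K$. Strong convexity gives $\|\hat Y-Y\|\le C\|\nabla\hat f(Y)\|$. By (1) and (16),
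$$
\mathbb E\,W_2^2(\hat Y,Y)\le Cv/n. \tag{18}
$$

*Step 3: counting fixed points.* Suppose that $K$ of the $Y_i$ lie in a ball of radius $\rho$ and are pairwise at least $\eta$ apart, where $\eta^2\le v$. By (18), some number $n\le Cv/\eta^2$ of samples identifies any one of them with probability at least $1/2$. Fano's inequality and (17) give $\frac12\log K\le8n\beta\rho^2+\log2$. Hence
$$
\log K\le C(1+\beta v\rho^2/\eta^2). \tag{19}
$$

Also, a ball of radius $r/10$ around a fixed point $Y$ contains at most two of the $Y_i$. Otherwise three patterns would lie within $1.1r$ of $Y$. They are pairwise at least $2r$ apart, since the Wasserstein midpoint of two patterns is a query. Their optimal maps from $Y$ would then satisfy
$$
12r^2\le\sum_{j<k}\|T_j-T_k\|^2\le3\sum_j\|T_j-\mathrm{Id}\|^2\le10.89\,r^2,
$$
which is impossible.

Fix $i$, and let $n_i$ be the number of $j$ with $f_j(Y_i)\le2v$. For these $j$, the points $Y_j$ lie within $3\sqrt{Rr}$ of $Y_i$. Using maximal separated subsets, cover them by balls of radius $d^{1/8}$, and cover the points in each such ball by balls of radius $r/10$. At both stages $\rho/\eta\le Cd^{1/8}$, and $v\asymp d^{1/2}$. So (19) gives $\log n_i\le C\beta d^{3/4}$.

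By (16) and Markov's inequality, these $n_i$ indices carry at least half of the weight at $Y_i$. Hence $\sum_je^{-\beta f_j(Y_i)}\le2n_i$. Finally, $|f_j(X_i)-f_j(Y_i)|\le4Rr\le C\sqrt d$, which proves the lemma. ∎

### A.3 Proof of Theorem 1

The Wasserstein midpoint of two patterns is a nondegenerate Gaussian. So patterns stored with radius $r_\delta$ form a $\delta$-code. Conversely, a $\delta'$-code with $\delta'>\delta$ satisfies (12) with $r=r_\delta$ once $\beta$ is large enough, and is then stored. It remains to count codes.

*The case $\delta<\Delta$.* Apply Lemma 4 with $\varepsilon=(\Delta-\delta)/2$, and give all the covariances the same admissible mean. This stores $e^{\Omega(d^2)}$ patterns. For the upper bound, (1) shows that the vectors $(\mu,\Sigma^{1/2})$ of a $\delta$-code are $\sqrt{\delta d}$-separated. They have norm $R$, so there are at most $(1+2\sqrt{\sigma/\delta})^{d+d^2}$ of them.

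*The case $\delta=\Delta$.* Lemma 5(ii) with $\varepsilon=d^{-1/3}$ gives the lower bound. For the upper bound, use the cells of Lemma 5(i) with $\eta=1/d$. There are $e^{O(d\log d)}$ cells. In each cell the covariances form a $(\Delta-1/d)$-code, which has size $e^{O(d\log d)}$ by Lemma 3(ii).

*The case $\Delta<\delta<2(\sigma-a)$.* For the upper bound, apply Lemmas 5(i) and 3(i) with $\eta=\varepsilon=\min\{\varepsilon_1,(\delta-\Delta)/2\}$. For the lower bound, take $\Sigma=aI$ and means in $\{\pm\sqrt{\sigma-a}\}^d$. Any binary code of relative distance greater than $\delta/(4(\sigma-a))$ is then stored. This number is less than $1/2$, so the Gilbert–Varshamov bound supplies $e^{\Omega(d)}$ codewords.

*The case $\delta>2(\sigma-a)$.* The vectors $u_i=(\mu_i,\Sigma_i^{1/2}-\sqrt aI)$ satisfy $\|u_i\|^2\le(\sigma-a)d$. By (1),
$$
N(N-1)\delta d\le\sum_{i,j}\|u_i-u_j\|^2\le2N^2(\sigma-a)d .
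$$
Hence $N\le\delta/(\delta-2(\sigma-a))$. ∎

### A.4 Proof of Theorem 2

We use the same reduction to codes.

At $\delta=\Delta-\varepsilon$, Lemma 4 with $\varepsilon/2$ gives the lower bound. For the upper bound, apply Lemma 5(i) with $\eta=\varepsilon$, and then Lemma 3(ii) with $2\varepsilon$ in each cell. This gives
$$
\log\mathsf N(r_{\Delta-\varepsilon})\le Cd\log(1/\varepsilon)+C\varepsilon^2d^2\log^2(1/\varepsilon).
$$
The second term dominates when $d\ge\varepsilon^{-2}$.

At $\delta=\Delta+\varepsilon$, Lemma 5(ii) gives the lower bound, because the second term of its minimum is the smaller one for large $d$. For the upper bound, apply Lemma 5(i) with $\eta=\varepsilon/2$, and then Lemma 3(i) with $\varepsilon/2$ in each cell. ∎

### A.5 Proof of Theorem 3

*Upper bound.* Suppose that $N$ patterns are stored. By Lemma 5(i) with $\eta=1/\beta$, some cell contains $n\ge N(1+4\sqrt{\sigma\beta})^{-d}$ of them. Within this cell, $\beta\|\mu_i-\mu_j\|^2\le d$. Inequality (4) with $t=\beta$ and Lemma 7 give
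$$
n^2e^{-\Delta\beta d-3d}\le\sum_{i,j\text{ in the cell}}e^{-\beta W_2^2(X_i,X_j)}\le n\,e^{C\beta d^{3/4}} .
$$
Therefore
$$
\log N\le\Delta\beta d+\frac d2\log\beta+C(d+\beta d^{3/4}).
$$

*Lower bound.* Draw patterns independently. Each has a covariance uniform on $\mathcal O$ and an independent mean uniform on the admissible sphere.

The angle $\varphi$ between two such means has density at most $C\sqrt d\,\varphi^{d-2}$, and their squared distance is at least $cd\varphi^2$. Hence
$$
\mathbb E\,e^{-\beta\|\mu-\mu'\|^2}\le C\sqrt d\int_0^\infty\varphi^{d-2}e^{-c\beta d\varphi^2}d\varphi\le C^d\beta^{-(d-1)/2}.
$$
Combine this with (11) and the bound $W_{ij}\le2R$. For $r=\sqrt a$, each term in (12) then has expectation at most
$$
\vartheta:=\exp\Big(-\Delta\beta d-\frac d2\log\beta+C(d+\beta\sqrt d+\beta^2)\Big).
$$

Draw $2n$ patterns, where $n=\lfloor\zeta/(4\vartheta)\rfloor$. By Markov's inequality, each index satisfies its condition in (12) with probability at least $1/2$. In some realization at least $n$ indices do so. Deleting the others only decreases the sums, so the remaining patterns are stored by Lemma 6.

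A single pattern is always stored, so $\mathsf N(\sqrt a,\beta)\ge\max\{1,n\}\ge\zeta/(8\vartheta)$. Since $\log(1/\zeta)\le C(d+\beta)$, this is the claimed lower bound. ∎
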